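# FLOWS IN PARAMETRIC NETWORKS: A SHORT PROOF BY COUNTING DOWN

Claude

*Autonomous unpublished manuscript*

Consider a network with integer capacities and an arbitrary set $F$ of distinguished arcs. Cechlárová and Fleiner showed that $O(|F|)$ maximum flow computations suffice to find an integer flow of prescribed size whose largest value on $F$ is minimum, or to decide that no flow of this size exists. We give a simpler proof, with the explicit bound $|F|+1$. For $j=|F|,\dots,1$, the common capacity bound on $F$ is raised by the missing amount of flow divided by $j$ and rounded up. The algorithm computes no minimum cut and needs no termination argument.

*Keywords:* parametric network, minimax flow, algorithm

*Classification:* 90C27, 05C21, 90B30

## 1. INTRODUCTION

An SMD placement machine carries electronic components to a circuit board in a series of subtours. In one subtour, each of its nozzles holds at most one component, and a nozzle can handle only certain component types. One wishes to share the components among the nozzles so that the board is finished in as few subtours as possible.

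Cechlárová and Fleiner [1] modelled this task by a network. An arc leads from the source to each component type, and its capacity is the number of components of that type. Arcs of large capacity lead from each type to the nozzles that can handle it, and from each nozzle to the sink. An integer flow saturating the source arcs describes an assignment, and its largest value on a sink arc is the number of subtours. With an arbitrary network, and an arbitrary arc set $F$ in place of the sink arcs, one obtains the Parametrized Maximum Flow Problem. The main result of [1], Corollary 3.4, says that it can be solved by $O(|F|)$ maximum flow computations.

Minimax flows were studied already by Ichimori [7]. For parametrized arcs incident with the source or the sink, a fast algorithm is due to Gallo, Grigoriadis and Tarjan [6]. For general $F$, the proofs of a linear bound known to us use the method of Newton and Dinkelbach [3]. Besides [1], it is applied to minimax integer flows by Frank and Murota [5, Section 7], and to closely related ratio problems by McCormick and Ervolina [9] and Radzik [10]; see also Dadush, Koh, Natura and Végh [2]. In our setting, an iteration finds a minimum cut, counts its arcs in $F$, stops if there are none, and otherwise divides the missing amount of flow by their number. One proves that this step does not pass the optimum. One then bounds the number of iterations by showing that the count decreases, either by comparing the minimum cuts of consecutive networks or by using the concavity of the maximum flow size.

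We show that the count can be replaced by a loop counter. If $d(\lambda)$ denotes the amount of flow that is missing when the arcs of $F$ are restricted to carry at most $\lambda$, the whole algorithm is

$$\lambda:=0;\qquad \textbf{for } j=|F|,|F|-1,\dots,1\ \textbf{ do }\ \lambda:=\lambda+\left\lceil \frac{d(\lambda)}{j}\right\rceil, \tag{1}$$

followed by one more maximum flow computation. This removes the search for a minimum cut, the separate stopping rule and the comparison of consecutive minimum cuts. The number of iterations is visible in (1), and correctness follows from two one-line inequalities. The only result we use is the max-flow min-cut theorem with its integrality statement.

The linear bound is not new, and neither is its underlying reason, that a cut can contain only $0,1,\dots,|F|$ arcs of $F$. A step long enough to satisfy a whole class of constraints at once also occurs in Kamiyama's Newton method for quickest transshipments [8, Lemma 5], which builds on [11] and still computes a minimizer in every iteration. Our contribution is the fixed sequence of divisors in (1) and the resulting proof, which we have not seen elsewhere.

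Section 2 fixes the notation. Section 3 proves the main result and then recovers the statements of [1] on Newton's step. Section 4 contains closing remarks.

## 2. DEFINITIONS AND NOTATION

We mostly keep the terminology of [1]. Let $N=(V,E,s,t,c)$ be a directed network with source $s$, sink $t$ and nonnegative integer capacities $c$. A *feasible flow* is a function $x$ on $E$ with $0\le x\le c$ that is conserved at every vertex other than $s$ and $t$. Its *size* is its net outflow from $s$.

An instance $(N,F,v)$ of the *Parametrized Maximum Flow Problem* (PMF) specifies, in addition, a set $F\subseteq E$ of *parametrized* arcs and an integer $v\ge 0$. An integer feasible flow of size $v$ is *acceptable*. We seek an acceptable flow of minimum cost

$$z(x)=\max_{e\in F}x(e),$$

where the cost is $0$ if $F$ is empty.

Throughout, $\lambda$ is a nonnegative integer. The network $N(\lambda)$ has capacities $c_\lambda(e)=\min\{c(e),\lambda\}$ on $F$ and $c_\lambda(e)=c(e)$ elsewhere. Let $v(\lambda)$ be the maximum size of a feasible flow in $N(\lambda)$, and define the *deficit*

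$$d(\lambda)=\max\{0,\;v-v(\lambda)\}.$$

An $s$–$t$ *cut* is the set $C$ of arcs leaving a vertex set that contains $s$ but not $t$. We write $\xi(C)=|C\cap F|$, and we denote by $c^*(C)$ the total capacity of $C\setminus F$.

When reasoning about $d$, we may suppose that each parametrized arc has capacity exactly $\lambda$ in $N(\lambda)$. Indeed, replace each $e\in F$ by two arcs in series, an ordinary arc of capacity $c(e)$ and a parametrized arc of capacity $\lambda$. This changes neither $|F|$ nor $d$, and hence does not affect the run of (1). With this convention, the capacity of a cut $C$ in $N(\lambda)$ is

$$c_\lambda(C)=c^*(C)+\lambda\,\xi(C). \tag{2}$$

## 3. CUTS AND DEFICITS IN PARAMETRIZED NETWORKS

We rely on the classical theorem of Ford and Fulkerson [4].

**Theorem 3.1.** In a network with nonnegative integer capacities, the maximum size of a feasible flow equals the minimum capacity of an $s$–$t$ cut, and it is attained by an integer flow.

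As usual, a *maximum flow computation* returns such an integer flow. We call the pass of loop (1) with divisor $j$ *round $j$*.

**Theorem 3.2.** Suppose that $d$ vanishes at some nonnegative integer, and let $\lambda^*$ be the least one. Then algorithm (1) ends with $\lambda=\lambda^*$.

P r o o f. By Theorem 3.1, every cut has capacity at least $v-d(\lambda)$ in $N(\lambda)$. So if $\xi(C)\ge j\ge1$ and $\lambda'=\lambda+\lceil d(\lambda)/j\rceil$, then (2) gives

$$c_{\lambda'}(C)\;\ge\; v-d(\lambda)+j\left\lceil \frac{d(\lambda)}{j}\right\rceil\;\ge\; v. \tag{3}$$

Hence, *when $j$ rounds remain, every cut of capacity less than $v$ has at most $j$ parametrized arcs.* For $j=|F|$ this is trivial, and for $0\le j<|F|$ it is (3) applied to round $j+1$.

Suppose that $j$ rounds remain and that $\lambda\le\lambda^*$, as is the case at the start. Then

$$d(\lambda)\;\le\; j\,(\lambda^*-\lambda). \tag{4}$$

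Indeed, if $d(\lambda)>0$, a minimum cut has capacity $v-d(\lambda)<v$. It therefore gains at most $j$ per unit increase of the parameter, and its capacity at $\lambda^*$ is at least $v$.

For $j\ge1$, inequality (4) gives $\lceil d(\lambda)/j\rceil\le\lambda^*-\lambda$, because the right side is an integer. Thus every round preserves $\lambda\le\lambda^*$. For $j=0$, inequality (4) gives $d(\lambda)=0$, so the final value is $\lambda^*$. □

**Corollary 3.3.** For every instance $(N,F,v)$ of the PMF, $|F|+1$ maximum flow computations suffice to find an optimal flow or to establish that there is no acceptable flow.

P r o o f. Attach a new source to $s$ by an arc of capacity $v$. One maximum flow computation then yields an integer feasible flow of size $\min\{v,v(\lambda)\}=v-d(\lambda)$ in $N(\lambda)$, and so evaluates $d(\lambda)$. In particular, an acceptable flow of cost at most $\lambda$ exists if and only if $d(\lambda)=0$.

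Run (1) and make one more computation at the final $\lambda$. By Theorem 3.2, the flow obtained is optimal if its size is $v$, and otherwise no acceptable flow exists. □

This completes the proof of the main result. Each round adds at most $v$ to $\lambda$, so the parameter never exceeds $|F|v$, even for an infeasible instance. With a strongly polynomial maximum flow routine, and with rounded division counted as an elementary operation as in [1], the algorithm is strongly polynomial.

The properties of Newton's step established in [1, Theorems 3.2 and 3.3] were not needed above. For completeness we derive them too. The decrease in the number of parametrized arcs turns out to be a special case of (3).

**Theorem 3.4.** (Cechlárová and Fleiner [1]) Assume, as in [1], that the parametrized arcs have capacity equal to the parameter. Let $v(\lambda)<v$, and let $C$ be any minimum cut in $N(\lambda)$. If $\xi(C)=0$, there is no acceptable flow. Otherwise, the value

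$$\lambda'=\left\lceil\frac{v-c^*(C)}{\xi(C)}\right\rceil$$

has the following properties:

(i) $\lambda'>\lambda$, and $z(x)\ge\lambda'$ for every acceptable flow $x$;

(ii) if $v(\lambda')<v$, then every minimum cut in $N(\lambda')$ has fewer parametrized arcs than $C$;

(iii) if every minimum cut in $N(\lambda)$ has a parametrized arc, then $v(\lambda')>v(\lambda)$.

P r o o f. Put $j=\xi(C)$. An acceptable flow $x$ is feasible in $N(z(x))$, so $v\le c^*(C)+jz(x)$. For $j=0$ this contradicts $c^*(C)=v(\lambda)<v$. For $j\ge1$ it gives $z(x)\ge\lambda'$.

Since $v-c^*(C)=j\lambda+d(\lambda)$, we have $\lambda'=\lambda+\lceil d(\lambda)/j\rceil>\lambda$, which completes (i). Inequality (3), whose derivation did not use the existence of $\lambda^*$, now gives (ii). In (iii), the minimum cuts of $N(\lambda)$ strictly gain capacity, while all other cuts already had capacity above $v(\lambda)$ and lose none. □

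We illustrate algorithm (1) on a machine with four nozzles and three component types, of which $2$, $7$ and $21$ pieces are to be placed. Type $i$ can be handled by nozzles $i$ and $i+1$. Here $|F|=4$, $v=30$ and

$$v(\lambda)=\min\{4\lambda,\;2+3\lambda,\;9+2\lambda,\;30\}.$$

| round $j$ | $\lambda$ before | $d(\lambda)$ | $\lceil d(\lambda)/j\rceil$ | $\lambda$ after |
|:-:|:-:|:-:|:-:|:-:|
| 4 | 0 | 30 | 8 | 8 |
| 3 | 8 | 5 | 2 | 10 |
| 2 | 10 | 1 | 1 | 11 |
| 1 | 11 | 0 | 0 | 11 |

**Tab. 1.** The run of algorithm (1).

As $d(11)=0$, the minimum number of subtours is $11$. In round 3 the minimum cut has only two parametrized arcs, so the divisor differs from Newton's, whose step would lead from $8$ directly to $11$.

## 4. CONCLUSION

The PMF is solved by a single loop of length $|F|$ that reads only the sizes of maximum flows, and its correctness rests on inequalities (3) and (4). The gain is in simplicity rather than speed. The worst-case bound $|F|+1$ is the one that Theorem 3.4 gives for Newton's method, and that method may finish sooner on a particular instance.

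We leave two questions about this approach unanswered.

- Can the optimum always be found with $o(|F|)$ evaluations of $d$, independently of the capacities and of $v$?

- Suppose that the parametrized arcs have capacities $a_e\lambda$ with positive integers $a_e$. The direct analogue of (1) lets $j$ run downwards through the positive subset sums of the $a_e$, of which there may be exponentially many. Is there a sequence of divisors, depending only on the $a_e$ and of length polynomial in $|F|$, that always reaches the optimum?
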